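# Basis segmentation in fixed dimension takes quasi-polynomial time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basis segmentation approximates a sequence of $n$ points in $\mathbb R^d$ by $k$ constant pieces whose levels lie in a common $m$-dimensional subspace. Bingham et al. introduced the problem, gave a 5-approximation, and asked whether it is polynomial or NP-hard. We show that under the Exponential Time Hypothesis (ETH) it is neither, for every fixed $1\le m<d$. Its time complexity is $n^{\Theta(m(d-m)\log n)}$, up to factors polynomial in the input size, with absolute constants in the exponent. In particular, time $n^{\Omega(\log n)}$ is needed for an unweighted sequence in the plane and one basis vector. Under the same hypothesis and for fixed $d$, the best possible dependence of the running time of a $(1+\varepsilon)$-approximation on $\varepsilon$ is $(1/\varepsilon)^{\Theta(m(d-m))}$. When $d$ is part of the input, our reduction gives strong NP-hardness for $m=1$.

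**Keywords:** segmentation, PCA, lower bounds, Exponential Time Hypothesis

## 1 Introduction

A multidimensional sequence can be summarized along time, by cutting it into a few constant pieces, or across its coordinates, by projecting it onto a small subspace. Under squared error both tasks are easy. Dynamic programming solves the first, and Principal Component Analysis (PCA) solves the second.

Bingham, Gionis, Haiminen, Hiisilä, Mannila and Terzi [4] proposed doing both at once and called the task *basis segmentation*. They proved that segmenting first and then applying PCA loses at most a factor of 5. They left open whether the optimum can be found in polynomial time.

Low dimension looks like the most promising case. For a sequence in the plane and one basis vector, the basis is a single angle. Once that angle is known, dynamic programming does the rest. However, a sequence can have a very large number of equally good segmentations, and the angle can be made to choose among them in a complicated way.

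**Example.** Replacing a scalar segment of length $\ell$ and sum $\sigma$ by its mean explains $\sigma^2/\ell$ of the sum of squares. If $(\ell,\sigma)$ lies on the circle $(\ell-M)^2+\sigma^2=M^2$, this amount is $2M-\ell$. Hence all $k$-segmentations whose segments lie on the circle explain exactly $2Mk-n$. We will round off the corners of a square wave so that its optimal segmentations are all of this kind, one for each walk on a lattice. Faint perturbations of the wave then decide which walk is best. □

We use such waves to determine the complexity of the problem in every fixed dimension, assuming ETH. The governing quantity is $p=m(d-m)$, the number of parameters of an $m$-dimensional subspace of $\mathbb R^d$. The factor 5 can be improved to $1+\varepsilon$ at a cost of $(1/\varepsilon)^{O(p)}$ in the running time, and to 1 at a cost of $n^{O(p\log n)}$. Our main result is that, under ETH, both exponents are optimal up to an absolute constant factor.

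Section 2 reviews earlier work, and Section 3 states the problem and the results. Section 4 proves the lower bounds. Section 5 gives the matching algorithms, and Section 6 concludes.

## 2 Related work

Optimal segmentation by dynamic programming is due to Bellman [2]. The algorithms of [4] compose two optimal projections, as the higher-order SVD does [6]. The standard analysis of such compositions lowers their factor 5 to 2, and Fahrbach and Ghadiri [7] show that this analysis is tight for the tensor algorithms. We know of no published hardness result for basis segmentation.

For a fixed basis, segmentation is a shortest-path problem, so the closest work concerns parametric shortest paths. With one parameter, Gusfield [9] bounded the number of different shortest paths by $n^{O(\log n)}$. Carstensen [5] and Mulmuley and Shah [12] gave matching examples, and Gajjar and Radhakrishnan [8] gave planar ones. For several parameters see [8], and the work of Chillara, Gajjar and Raja discussed in [15]. Nikolova et al. [13] used the one-parameter bound to obtain an $n^{O(\log n)}$ algorithm for stochastic shortest paths. Kelner and Nikolova [11] gave approximation schemes for low-rank quasi-concave minimization. Our algorithms are in this tradition, and we claim no novelty for their technique.

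The examples of [5, 8, 12] show that listing all candidate paths is slow. They do not show that finding the best one is hard. They also choose edge weights freely, whereas our segment costs must all come from one unweighted sequence.

We borrow several ideas. The recursion in Lemma 4.1 uses a reversed copy of a smaller construction, together with an auxiliary cost proportional to the starting position. Both devices appear in [8, 12], and the cancellation resembles the register programs of Ben-Or and Cleve [3]. Packing many discrete choices into the digits of one concave direction goes back at least to Pardalos and Vavasis [14].

## 3 Problem definition

The input sequence is a rational $n\times d$ matrix $X$ with one row per observation, and $|X|$ is its length in bits. Logarithms are binary, and matrix norms are Frobenius norms unless stated otherwise.

A $k$-segmentation $\mathcal S$ divides the rows into $k$ nonempty intervals $S_1,\dots,S_k$. A *cut at time $t$* separates rows $t$ and $t+1$. Let $P=P_{\mathcal S}$ be the orthogonal projector that replaces each row by the mean $\mu_j$ of its segment, and put
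$$\Gamma(\mathcal S)=X^TPX=\sum_j |S_j|\,\mu_j\mu_j^T .$$
Let $Q$ be the orthogonal projector onto the span of the basis. The best approximation for the pair $(\mathcal S,Q)$ is $PXQ$, and its error is
$$\|X-XQ\|^2+\|(I-P)XQ\|^2=\|X\|^2-\operatorname{tr}\big(Q\,\Gamma(\mathcal S)\big).\tag{3.1}$$
Write $\operatorname{top}_m$ for the sum of the $m$ largest eigenvalues. Minimizing over $Q$ of rank $m$ gives
$$E(\mathcal S)=\|X\|^2-\operatorname{top}_m\Gamma(\mathcal S).\tag{3.2}$$

**Problem 1 (basis segmentation [4]).** *Given $X$, $k$ and $m$, find a $k$-segmentation attaining $E^*=\min_{\mathcal S}E(\mathcal S)$.*

The basis is then obtained by PCA. The decision version asks whether $E^*\le T$ for a given rational $T$. For fixed $d$, we can compare $E(\mathcal S)$ with a rational or with another $E(\mathcal S')$ in polynomial time, because the comparison is a first-order statement about a constant number of reals [1].

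ETH asserts that for some $\delta>0$, no algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. Below, the exponent in $|X|^{O(1)}$ may depend on $d$.

**Theorem 3.1.** *There are absolute constants $0<c<C$ such that the following holds for all fixed $1\le m<d$, with $p=m(d-m)$.*

*(a) Problem 1 can be solved in time $n^{Cp\log n}|X|^{O(1)}$. For $0<\varepsilon\le 1/2$, it can be approximated within $1+\varepsilon$ in time $(1/\varepsilon)^{Cp}|X|^{O(1)}$.*

*(b) Under ETH, neither bound can be achieved with $c$ in place of $C$, even when the entries of $X$ have $O(\log^2 n)$ bits. The first lower bound also holds for the decision version.*

**Corollary 3.1.** *Assume ETH and fix $1\le m<d$. The decision version of Problem 1 is in NP, but it is neither in P nor NP-hard.*

*Proof.* A segmentation is a certificate. Part (b) excludes membership in P. If the problem were NP-hard, part (a) would solve 3-SAT in time $2^{O(\log^2N)}$. □

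## 4 The lower bounds

**4.1 Building blocks.** We reduce from 3-colouring. Under ETH there is a constant $c_0>0$ such that 3-colourability of $N$-vertex graphs cannot be decided in time $O(2^{c_0N})$ [10].

The *Gray order* lists the subsets of $[h]=\{1,\dots,h\}$. For $h=0$ the list is $(\emptyset)$. For $h\ge1$ it is the list for $h-1$, followed by the same list in reverse with $h$ added to every set.

Let $K$ be even. A *walk* of length $K$ and width $W$ is a sequence $a=(a_0,\dots,a_K)$ of states in $\{0,\dots,W\}$ such that $a_0=a_K=0$ and
$$a_r-a_{r-1}\in\{0,1\}\ \text{ for odd } r,\qquad a_r-a_{r-1}\in\{0,-1\}\ \text{ for even } r.$$
An *additive function* on walks is given by an array $(\varphi_r)$ and has the value $\varphi(a)=\sum_{r=1}^{K-1}\varphi_r(a_r)$. We write $\|\varphi\|_\infty$ for the largest absolute entry of the array.

**4.2 Overview of the reduction.** All our lower bounds come from one statement. The implicit constants in it and in its proof are absolute.

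**Theorem 4.1.** *Let $1\le m<d$ and $p=m(d-m)$. Let $L,g\ge1$ be integers, and put $\lambda=L+g+\log p$. From a graph with at most $pLg$ vertices one can compute, in time $2^{O(\lambda)}$, a sequence $X$ of $n$ points in $\mathbb R^d$, an integer $k$, and numbers $T$ and $\gamma>0$ such that:*

1. *$2^L\le n\le 2^{O(\lambda)}$;*
2. *$T$, $\gamma$ and the entries of $X$ are dyadic rationals with $O(L\lambda)$ bits;*
3. *$E^*\le T$ if the graph is 3-colourable, and $E^*\ge T+\gamma$ otherwise.*

*Proof of Theorem 3.1(b).* For a graph with $N$ vertices take $L=g=\lceil\sqrt{N/p}\,\rceil$. Put $\varepsilon=\min\{1/2,\ \gamma/(2|T|+2)\}$. A $(1+\varepsilon)$-approximate segmentation has error at most $T+\gamma/2$ exactly when the graph is 3-colourable.

When $N$ is large in terms of $p$, both $\log^2n$ and $\log(1/\varepsilon)$ are at most $C_1N/p$ for an absolute constant $C_1$, and the entries have $O(\log^2n)$ bits. The reduction and the factor $|X|^{O(1)}$ cost $2^{o(N)}$. Either of the supposed algorithms would therefore decide 3-colourability in time $2^{cC_1N+o(N)}$. This contradicts ETH when $c<c_0/C_1$. □

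**Corollary 4.1.** *When $d$ is part of the input, Problem 1 is strongly NP-hard, even for $m=1$.*

*Proof.* Take $d=N+1$ and $L=g=1$. The reduction runs in polynomial time and produces numbers with $O(\log N)$ bits. □

We prove Theorem 4.1 in four steps.

- Step 1 encodes colourings by integer tables, using a cost that is local except for one concave quadratic term.
- Step 2 turns the tables into walks.
- Step 3 builds a sequence whose optimal segmentations correspond to walks.
- Step 4 perturbs this sequence so that PCA supplies the concave term.

**4.3 Step 1: From colourings to tables.** Let $R\ge1$ be an integer and put $B=16R$. An *$h$-table* $z$ assigns an integer $z(I)\in[-R,R]$ to every $I\subseteq[h]$. Its entries in Gray order are $z_1,\dots,z_{2^h}$. It is *affine with digits* $\delta_1,\dots,\delta_h$ if
$$z(I)=z(\emptyset)+\sum_{i\in I}\delta_i\quad\text{for all } I.$$
The digits lie in $[-2R,2R]$. Since $B>4R$, the number $\sum_i\delta_iB^{h-i}$ determines a string of such digits uniquely.

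The first lemma computes the square of this number from neighbouring entries alone, and overcharges every table that is not affine.

**Lemma 4.1.** *There are a linear form $\operatorname{val}(z)$ and a quadratic form*
$$F(z)=\sum_t\omega_tz_t^2+\sum_t\beta_t(z_{t+1}-z_t)^2,\qquad \beta_t>0,$$
*with explicit rational coefficients of absolute value at most $B^{2h}$, such that for every $h$-table $z$:*

- *if $z$ is affine, then $\operatorname{val}(z)=\sum_i\delta_iB^{h-i}$ and $F(z)=\operatorname{val}(z)^2$;*
- *otherwise, $F(z)\ge\operatorname{val}(z)^2+1$.*

*Proof.* We define $\operatorname{val}$ and a family of forms $F_\alpha$, $|\alpha|\le1$, by recursion on $h$, and take $F=F_0$. For $h=0$ all the forms are zero.

For $h\ge1$, split $z$ into the $(h-1)$-tables $z^0(I)=z(I)$ and $z^1(I)=z(I\cup\{h\})$. Put
$$r_i=z^i(\emptyset),\qquad v_i=\operatorname{val}(z^i),\qquad \delta=r_1-r_0,\qquad \delta'=z_{2^{h-1}+1}-z_{2^{h-1}}.$$
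Let $\alpha_0=(2\alpha-4)/B$ and $\alpha_1=4/B$. Both lie in $[-1,1]$. Define
$$\operatorname{val}(z)=\tfrac B2(v_0+v_1)+\delta,$$
$$F_\alpha(z)=\tfrac{B^2}2\big(F_{\alpha_0}(z^0)+F_{\alpha_1}(z^1)\big)+\big(1-\tfrac\alpha2\big)\delta'^2+\tfrac\alpha2(r_1^2-r_0^2).$$
Reversing a list preserves neighbours, so $F_\alpha$ has the stated shape. The coefficient bounds and the formula for $\operatorname{val}$ on affine tables follow by induction.

We show by induction that
$$\Delta=F_\alpha(z)-\operatorname{val}(z)^2-\alpha\,z(\emptyset)\operatorname{val}(z)$$
is 0 when $z$ is affine and at least 1 otherwise. This is trivial for $h=0$. Let $\Delta_i$ be the same quantity for $(z^i,\alpha_i)$, and let $\chi=v_1-v_0$. Substitute $F_{\alpha_i}(z^i)=\Delta_i+v_i^2+\alpha_ir_iv_i$ and $r_1^2-r_0^2=2r_0\delta+\delta^2$. This gives
$$\Delta=\tfrac{B^2}2(\Delta_0+\Delta_1)+\tfrac{B^2}4\chi^2+B\big((1-\tfrac\alpha2)r_0+r_1\big)\chi+(1-\tfrac\alpha2)(\delta'^2-\delta^2).\tag{4.1}$$
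The last three terms sum to at least $R^2(64\chi^2-48|\chi|-6)$. Therefore
$$\Delta\ge128R^2(\Delta_0+\Delta_1)+R^2\big((8|\chi|-3)^2-15\big).$$

There are three cases.

- If one half is not affine, then $\Delta_0+\Delta_1\ge1$, so $\Delta\ge113R^2$.
- If both halves are affine with different digits, then $\chi$ is a nonzero integer, so $\Delta\ge10R^2$.
- Both halves are affine with the same digits exactly when $z$ is affine. Then $\chi=0$ and $\delta'=\delta$, so (4.1) gives $\Delta=0$. □

We now encode the graph. Pad it to $pLg$ vertices and divide these into groups of size $g$, indexed by $(i,j,\ell)\in[m]\times[d-m]\times[L]$. A *label* is a group together with an assignment of three colours to its vertices. Two labels, possibly equal, are *compatible* if no edge joins a vertex of the first to an equally coloured vertex of the second.

Number the labels from 1 to $Z=pL3^g$, and give label $q$ the *code* $(2Z+1)q^2+q\le4Z^3$. The sum of two codes determines $q+q'$ and $q^2+q'^2$, and hence the unordered pair of labels. Set
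$$R=16LZ^3,\qquad B=16R,\qquad \theta=B^{-L}.$$

A *test* is a tuple $\tau=(i,i',\sigma;j,j',\sigma')$ with $i,i'\in[m]$, $j,j'\in[d-m]$ and $\sigma,\sigma'\in\{-1,0,1\}$. There are $9p^2$ tests. With $e_i$ denoting standard basis vectors, put
$$u_\tau=e_i+\sigma\theta^2e_{i'}\in\mathbb R^m,\qquad w_\tau=e_j+\sigma'\theta e_{j'}\in\mathbb R^{d-m},\qquad A_\tau=u_\tau w_\tau^T.$$
For an $m\times(d-m)$ matrix $\Lambda$,
$$\langle A_\tau,\Lambda\rangle=\Lambda_{ij}+\sigma'\theta\Lambda_{ij'}+\sigma\theta^2\Lambda_{i'j}+\sigma\sigma'\theta^3\Lambda_{i'j'}.\tag{4.2}$$
Cross terms cancel when we sum over the signs. Hence
$$\sum_\tau\langle A_\tau,\Lambda\rangle^2=\kappa\|\Lambda\|^2,\qquad \sum_\tau u_\tau u_\tau^T=\kappa'I_m,\tag{4.3}$$
where $\kappa=p(3+2\theta^4)(3+2\theta^2)$ and $\kappa'=3m(d-m)^2(3+2\theta^4)$.

Each test receives a $4L$-table $z^\tau$, with the following requirements on single entries.

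1. In every test, $z^\tau(\emptyset)=0$.
2. If $\sigma=\sigma'=0$, then $z^\tau(\{\ell\})$ is the code of a label of group $(i,j,\ell)$ for $\ell\le L$, and is 0 for $\ell>L$.
3. If $\sigma=\sigma'=1$, then for all $\ell,\ell'\in[L]$, the entry $z^\tau(\{\ell,3L+\ell'\})$ is the sum of the codes of two compatible labels.

Let $\operatorname{viol}_\tau(z^\tau)$ count the entries that violate a requirement. Define
$$\Psi=\sum_\tau\big(F(z^\tau)+\operatorname{viol}_\tau(z^\tau)\big)-\frac1\kappa\Big\|\sum_\tau\operatorname{val}(z^\tau)A_\tau\Big\|^2.$$

**Lemma 4.2.** *If the graph is 3-colourable, some choice of tables has $\Psi=0$. Otherwise every choice has $\Psi\ge1/9$.*

*Proof.* Write $v_\tau=\operatorname{val}(z^\tau)$. Completing the square with (4.3) gives
$$\Psi=\sum_\tau\big(F(z^\tau)-v_\tau^2+\operatorname{viol}_\tau(z^\tau)\big)+\min_\Lambda\sum_\tau\big(v_\tau-\langle A_\tau,\Lambda\rangle\big)^2.\tag{4.4}$$
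Suppose one label is chosen for each group, with codes $\delta_{ij\ell}$. Let $\Lambda^\circ_{ij}=\sum_{\ell\le L}\delta_{ij\ell}B^{4L-\ell}$. By (4.2), $\langle A_\tau,\Lambda^\circ\rangle$ is the integer with the $4L$ digits
$$\big(\delta_{ij\cdot},\ \ \sigma'\delta_{ij'\cdot},\ \ \sigma\delta_{i'j\cdot},\ \ \sigma\sigma'\delta_{i'j'\cdot}\big).\tag{4.5}$$

Given a proper colouring, choose its labels, and let $z^\tau$ be affine with digits (4.5) and $z^\tau(\emptyset)=0$. Its entries are at most $4L\cdot4Z^3=R$ in absolute value. All requirements hold, and (4.4) vanishes.

Conversely, suppose $\Psi<1/9$. By Lemma 4.1 and (4.4), all tables are affine and all requirements hold. Moreover, some $\Lambda$ satisfies $|v_\tau-\langle A_\tau,\Lambda\rangle|<1/3$ for every $\tau$.

The tests $(i,i,0;j,j,0)$ select one label per group, and their values form the corresponding matrix $\Lambda^\circ$. Thus $|\Lambda_{ij}-\Lambda^\circ_{ij}|<1/3$ for all $i,j$. It follows that
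$$|v_\tau-\langle A_\tau,\Lambda^\circ\rangle|<\tfrac13(2+\theta+\theta^2+\theta^3)<1.$$
Both numbers are integers, so they are equal, and $z^\tau$ has the digits (4.5). Requirement 3 now says that any two selected labels, equal or not, are compatible. So they form a proper colouring. □

**4.4 Step 2: From tables to walks.** Put $W=2R$ and $K=2W(2^{4L}+1)$. A walk $a$ defines a $4L$-table $z(a)$ by $z_t=a_{2Wt}-R$ for $1\le t\le2^{4L}$.

**Lemma 4.3.** *There are additive functions $b$ and $c_\tau$, with $\|b\|_\infty,\|c_\tau\|_\infty\le B^{O(L)}$, such that every walk satisfies*
$$b(a)=\operatorname{val}(z(a)),\qquad c_\tau(a)\ge F(z(a))+\operatorname{viol}_\tau(z(a)).$$
*Every table is $z(a)$ for some walk that attains equality.*

*Proof.* The functions $\operatorname{val}$, $\operatorname{viol}_\tau$ and $\sum_t\omega_tz_t^2$ are already additive. It remains to handle the terms $\beta_t(z_{t+1}-z_t)^2$.

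Between the states defining $z_t$ and $z_{t+1}$ there are $W$ rounds, each consisting of an odd step and an even step. Charge $\beta_t(2i-1)$ for each change of state in round $i$. These charges are additive, since $|a_r-a_{r-1}|=(-1)^{r-1}(a_r-a_{r-1})$.

A displacement $\delta$ requires moves in at least $|\delta|$ different rounds. It therefore costs at least $\beta_t(1+3+\dots+(2|\delta|-1))=\beta_t\delta^2$. Moving once in each of the first $|\delta|$ rounds attains this cost. The first and last $2W$ steps carry no charge, and they can connect state 0 with any state. □

**4.5 Step 3: From walks to segmentations.** Set
$$k=9p^2K,\qquad M=10^4kW^2,\qquad n=kM,\qquad \rho(\nu)=\sqrt{M^2-\nu^2}.$$
For $0\le\nu<2W$, the differences $\dot\rho(\nu)=\rho(\nu+1)-\rho(\nu)$ lie in $[-1,0]$. Each is smaller than the preceding one by at least $1/M$, because $\rho''\le-1/M$.

Call a pair $(e,o)\in\{0,\dots,W\}^2$ *tight* if $o-e\in\{0,1\}$. A walk may have state $e$ at an even index and state $o$ at an adjacent odd index only if $(e,o)$ is tight. As edges of a bipartite graph, the tight pairs form a path with $2W+1$ edges. So there are unique functions $f_0,f_1$ with $f_0(0)=0$ and
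$$f_0(e)+f_1(o)=\rho(e+o)\quad\text{for all tight pairs.}$$
They satisfy
$$f_1(0)=M,\qquad f_1(o+1)-f_1(o)=\dot\rho(2o),\qquad f_0(e+1)-f_0(e)=\dot\rho(2e+1).$$
In particular, $-W\le f_0\le0$ and $M-W\le f_1\le M$.

We define the *wave* $s\in\mathbb R^{KM}$ by its prefix sums. For $0<r<K$ and $0\le i\le W$:

- if $r$ is odd, the prefix sum at time $t_r(i)=rM+i$ is $f_1(i)$;
- if $r$ is even, the prefix sum at time $t_r(i)=rM-i$ is $-f_0(i)$.

These times form *window $r$*. Windows 0 and $K$ consist of the single times $t_0(0)=0$ and $t_K(0)=KM$, where the prefix sum is 0. Between windows we interpolate the prefix sums linearly. The resulting constant stretches of $s$ are its *plateaus*.

Divide $s$ into $K$ runs of length $M$. In an odd run, all entries equal 1. An even run has at most $2W$ entries inside windows, and these lie in $[-1,0]$. Its other entries form a plateau within $4W/M$ of $-1$.

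For any sequence of states $a$ with $a_0=a_K=0$, let $P_a$ be the projector of the segmentation with cuts $t_r(a_r)$, $0<r<K$.

**Lemma 4.4.** *If $a$ is a walk, then $\|P_as\|^2=KM$. Otherwise $\|P_as\|^2\le KM-1/M$.*

*Proof.* Put $\zeta(e,o)=\rho(e+o)-f_0(e)-f_1(o)$. Then
$$\zeta(e,o+1)-\zeta(e,o)=\dot\rho(e+o)-\dot\rho(2o).$$
This is at least $1/M$ for $o>e$, and at most $-1/M$ for $o<e$. Since $\zeta$ vanishes on tight pairs, it is at least $1/M$ on all other pairs.

Consider a segment whose even end has state $e$ and whose odd end has state $o$. Write $\rho=\rho(e+o)$ and $\zeta=\zeta(e,o)$. The segment has length $\ell=M\pm(e+o)$ and sum $\pm(\rho-\zeta)$. Its contribution to $\|P_as\|^2$ is
$$\frac{(\rho-\zeta)^2}{\ell}=2M-\ell-\zeta\,\frac{2\rho-\zeta}{\ell}.$$
Here $2\rho-\zeta\ge2(M-2W)\ge\ell$. Summing over the $K$ segments, whose lengths total $KM$, proves the lemma. □

Next we show that a perturbation can break these ties by any additive function.

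**Lemma 4.5.** *For every additive function $\varphi$ there is $y\in\mathbb R^{KM}$ with $\|y\|_\infty\le2\|\varphi\|_\infty$ such that $s^TP_ay=\varphi(a)$ for all walks $a$.*

*Proof.* Let $\psi$ be the array of an additive function, and put $\psi_0=\psi_K=0$. Let $y$ have prefix sum $(-1)^{r-1}\psi_r(i)/2$ at time $t_r(i)$, and prefix sum 0 outside the windows.

For a walk $a$, the mean of $s$ on segment $r$ is $(-1)^{r-1}(1+\xi_r)$, where $1+\xi_r=\rho(\nu)/(M\pm\nu)$ and $\nu=a_{r-1}+a_r$. Thus $|\xi_r|\le4W/M$. Multiplying each mean by the corresponding segment sum of $y$ gives
$$s^TP_ay=\psi(a)+\sum_{r=1}^K\xi_r\,\frac{\psi_{r-1}(a_{r-1})+\psi_r(a_r)}2 .\tag{4.6}$$

For $1<r<K$, the $r$-th summand is a function on the edges of the path of tight pairs. Write it as a function of $a_{r-1}$ plus a function of $a_r$, by giving one end of the path the value 0 and solving along the path. This operation is linear, and it increases the maximum norm by a factor of at most $2W+1$. The summands for $r=1$ and $r=K$ depend only on $a_1$ and $a_{K-1}$, respectively.

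So the right side of (4.6) equals $\big((I+\mathcal N)\psi\big)(a)$ for a linear operator $\mathcal N$ on arrays with
$$\|\mathcal N\|_{\infty\to\infty}\le2(2W+1)\cdot\frac{4W}M\le\frac12.$$
Take $\psi=\sum_{j\ge0}(-\mathcal N)^j\varphi$. Then $(I+\mathcal N)\psi=\varphi$ and $\|y\|_\infty\le\|\psi\|_\infty\le2\|\varphi\|_\infty$. □

Let $X_0$ be the $n\times m$ matrix obtained by stacking the blocks $su_\tau^T$, one for each test. A $k$-segmentation is *canonical* if it cuts between consecutive blocks and cuts each block $\tau$ according to a walk $a^\tau$. Put $G=KM\kappa'\ge1$. By Lemma 4.4 and (4.3),
$$X_0^TPX_0=G\,I_m\quad\text{for every canonical segmentation.}\tag{4.7}$$

**Lemma 4.6.** *Every other $k$-segmentation satisfies $\|PX_0\|^2\le mG-1/(2M)$.*

*Proof.* In this proof, the error of a segmentation means $\|X_0-PX_0\|^2=\|X_0\|^2-\|PX_0\|^2$. Canonical segmentations have error $E_0=\|X_0\|^2-mG$. Identify the last window of each block with the first window of the next. There are then $k-1$ inner windows, and the $r$-th contains the time $rM$.

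Suppose first that a noncanonical segmentation has a cut in every inner window. By Lemma 4.4 and $\|u_\tau\|^2\ge1/2$, its error is at least $E_0+1/(2M)$.

Now consider a segmentation that misses a window and has error at most $E_0+1$. We claim that its error can be lowered by at least $1/2$.

Let $X^\circ$ be obtained from $X_0$ by replacing $s$ with the exact square wave of values $\pm1$. It has $k$ constant runs of length $M$. Every $u_\tau$ is within $\theta^2$ of a standard basis vector, so the values of adjacent runs are at distance at least 1, also across blocks. The description of $s$ gives $\|X_0-X^\circ\|^2\le4kW$. Cutting at the multiples of $M$ is canonical, so $E_0\le4kW$. Therefore
$$\|PX_0-X^\circ\|^2\le2(4kW+1)+8kW\le18kW.$$
Call a row *good* if $PX_0$ and $X^\circ$ differ there by at most $1/10$. All but at most $J=1800kW$ rows are good, and $M>5J$.

For each $0<r<k$, there is a good row among the $J+1$ rows on either side of time $rM$. The matrix $PX_0$ takes different values on these two rows. So there is a cut within distance $J$ of $rM$, and this accounts for all $k-1$ cuts. Segment $r$ thus contains at least $M-2J>J$ rows of run $r$, one of which is good. Its mean is therefore within $1/10$ of the value of $X^\circ$ on that run.

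Take a cut that lies outside its window, and consider the adjacent row on the side facing the window. This is a plateau row of one run that has been assigned to the segment of the neighbouring run. It is within $1/10$ of the corresponding row of $X^\circ$. Hence it is at distance at least $8/10$ from the mean of its present segment, and at most $2/10$ from the mean across the cut. Moving the cut by one position lowers the error by at least $0.6$, even before the means are updated. This proves the claim.

By the claim, a segmentation of minimum error misses no window, so the minimum error is $E_0$. Applying the claim again shows that every segmentation missing a window has error at least $E_0+1/2$. □

**4.6 Step 4: Adding the basis.**

*Proof of Theorem 4.1.* Use Lemma 4.5 to choose vectors $y$ and $y_\tau$ such that, for all walks,
$$s^TP_ay=\sqrt{G/\kappa}\;b(a),\qquad s^TP_ay_\tau=-\frac{c_\tau(a)}{2\|u_\tau\|^2}.$$
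Stack the blocks $y_\tau u_\tau^T$ into an $n\times m$ matrix $U$, and the blocks $yw_\tau^T$ into an $n\times(d-m)$ matrix $Y$.

Our parameters satisfy $2^L\le n\le2^{O(\lambda)}$ and $B\le2^{O(\lambda)}$. So we can fix a power of two $H=2^{O(L\lambda)}$ that bounds $n$, $d$, $\|X_0\|$, $\|U\|$ and $\|Y\|$. Let $\eta=c_1H^{-9}$, where the absolute constant $c_1$ is a sufficiently small power of two. Before rounding, the input sequence is
$$X=\big[\,X_0+\eta^2U\ \ \big|\ \ \eta Y\,\big].$$

For a noncanonical segmentation, Lemma 4.6 gives
$$\operatorname{top}_m\Gamma\le\|PX\|^2\le mG-\frac1{2M}+4H^2\eta^2\le mG-\eta^2.\tag{4.8}$$

For a canonical segmentation, put $D=X_0^TPY$ and $D'=X_0^TPU+U^TPX_0$. By construction,
$$D=\sqrt{G/\kappa}\,\sum_\tau b(a^\tau)A_\tau,\qquad \operatorname{tr}D'=-\sum_\tau c_\tau(a^\tau).$$
Expand $\Gamma=\sum_{i=0}^4\eta^i\Gamma_i$. Each coefficient has spectral norm at most $2H^2$. By (4.7),
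$$\Gamma_0=\begin{pmatrix}GI&0\\0&0\end{pmatrix},\qquad \Gamma_1=\begin{pmatrix}0&D\\D^T&0\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}D'&0\\0&Y^TPY\end{pmatrix}.$$
We remove the first-order term by a rotation. The skew-symmetric matrix
$$\Omega=\frac1G\begin{pmatrix}0&D\\-D^T&0\end{pmatrix}$$
has spectral norm at most $H^2$ and satisfies $\Omega\Gamma_0-\Gamma_0\Omega=-\Gamma_1$. Since $e^{\eta\Omega}$ is orthogonal, the third derivative of $e^{\eta\Omega}\Gamma e^{-\eta\Omega}$ with respect to $\eta$ has spectral norm $O(H^8)$ on $[0,1]$. Taylor's theorem gives
$$e^{\eta\Omega}\Gamma e^{-\eta\Omega}=\begin{pmatrix}GI+\eta^2\big(D'+DD^T/G\big)&0\\0&\eta^2\big(Y^TPY-D^TD/G\big)\end{pmatrix}+O(H^8\eta^3).$$
The terms of order $\eta^2$ have norm $O(H^4\eta^2)$, while $G\ge1$. So the $m$ largest eigenvalues of the block diagonal matrix are those of its first block. By Weyl's inequality,
$$\operatorname{top}_m\Gamma=mG-\eta^2\Big(\sum_\tau c_\tau(a^\tau)-\frac1\kappa\Big\|\sum_\tau b(a^\tau)A_\tau\Big\|^2\Big)+O(H^9\eta^3).\tag{4.9}$$
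For small enough $c_1$, the remainder is at most $\eta^2/100$ in absolute value.

By Lemma 4.3, the minimum of the large parenthesis over all choices of walks equals the minimum of $\Psi$. Put $E_1=\|X\|^2-mG$. Combining (3.2), (4.8), (4.9) and Lemma 4.2, we get
$$E^*\le E_1+\frac{\eta^2}{100}\ \text{ if the graph is 3-colourable},\qquad E^*\ge E_1+\frac{\eta^2}{10}\ \text{ otherwise.}$$

It remains to round. The number $\sqrt{E^*}$ is the distance from $X$ to a fixed set of matrices that contains 0. It is therefore 1-Lipschitz in $X$ and at most $3H$. Hence rounding the entries to $O(\log H)$ bits changes $E^*$ by at most $\eta^2/100$. Choose a dyadic $T$ with $O(\log H)$ bits within $\eta^2/100$ of $E_1+3\eta^2/100$, and let $\gamma=\eta^2/32$. Properties 1–3 follow.

The construction uses polynomially many (in $n$) arithmetic operations and square roots, together with $O(\log H)$ terms of the geometrically convergent series in Lemma 4.5. It can be carried out to the required precision in time polynomial in $n$ and $\log H$, which is $2^{O(\lambda)}$. □

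## 5 Matching algorithms

We now prove Theorem 3.1(a), so $d$ is fixed. After a permutation of coordinates, every $m$-dimensional subspace is the row space of $V=[\,I\mid\Lambda\,]$ for some $\Lambda\in\mathbb R^{m\times(d-m)}$. We try all permutations. The entries of the projector $Q(\Lambda)=V^T(VV^T)^{-1}V$ are polynomials of degree at most $2m$ divided by the positive polynomial $\det(VV^T)$.

We use the following result [1]. Given $h$ rational polynomials of degree at most $D$ in $p$ variables, all sign vectors that they attain on $\mathbb R^p$ can be listed in time $(hD)^{O(p)}$ times a polynomial in the bit length of the coefficients. There are $(hD)^{O(p)}$ such vectors.

**5.1 The exact algorithm.** We follow the halving argument behind Gusfield's bound [9]. For a given $\Lambda$, the gain of a segmentation of an interval is $\sum_j|S_j|\,\mu_j^TQ(\Lambda)\mu_j$. By (3.1), we want to maximize the gain on the whole sequence.

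Reach $k$ from 1 by at most $2\log k$ doublings and increments. For each number $h$ in this chain, we store an $h$-segmentation of every interval of length at least $h$. Call this collection *correct for $\Lambda$* if each stored segmentation has maximum gain. For $h=1$ there is no choice to make.

Suppose the collections for $h_1$ and $h_2$ are correct for $\Lambda$. A correct collection for $h_1+h_2$ is obtained by choosing the best of at most $n$ split points for each of at most $n^2$ intervals. These choices are determined by the signs at $\Lambda$ of at most $n^4$ polynomials of degree at most $2m$. We branch over all attainable sign vectors.

The search tree has $n^{O(p\log k)}$ leaves. Every $\Lambda$, and in particular an optimal one, has a branch on which all collections are correct. So some leaf contains an optimal segmentation. We return the leaf that minimizes $E(\mathcal S)$. □

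**5.2 The approximation scheme.** Run the 5-approximation of [4], and return its segmentation if its error is zero. Otherwise, use its error to compute a rational $\omega$ with $\sqrt{E^*}\le\omega\le3\sqrt{E^*}$.

Let $(P^*,Q^*)$ be an optimal solution. By (3.1), the entries of $X-XQ^*$ lie in $[-\omega,\omega]$. Cover this interval by a grid of $O(nd/\varepsilon)$ points with spacing at most $\varepsilon\omega/(18nd)$. Compare every entry of $X-XQ(\Lambda)$ with every grid point, and list the $(n/\varepsilon)^{O(p)}$ attainable sign vectors.

Each sign vector that places all entries in $[-\omega,\omega]$ determines a rounded version $\widehat X$ of $XQ(\Lambda)$. Segment each $\widehat X$ optimally by dynamic programming [2], and return the segmentation with the smallest $E(\mathcal S)$.

One of the candidates satisfies $\|\widehat X-XQ^*\|\le\varepsilon\sqrt{E^*}/6$. Let $P$ be the projector of its optimal segmentation. Two applications of the triangle inequality give
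$$\|(I-P)XQ^*\|\le\|(I-P^*)XQ^*\|+\varepsilon\sqrt{E^*}/3.$$
By (3.1), the error of $(P,Q^*)$ is at most $(1+\varepsilon/3)^2E^*\le(1+\varepsilon)E^*$. The running time is $(1/\varepsilon)^{O(p)}|X|^{O(1)}$. □

## 6 Conclusions

Under ETH, combining segmentation with PCA leaves polynomial time already for one basis vector in the plane, yet the problem is not NP-hard in any fixed dimension. The number $m(d-m)$ of parameters of the basis determines both the exponent of exact optimization and the cost of accuracy, up to absolute constant factors.

In fixed dimension, our hard instances use polynomially many segments, and their gap appears only at $O(\log^2n)$ bits of precision. Such precision is necessary for a lower bound of this strength, since the approximation scheme detects a relative gap of $2^{-o(\log^2n)}$ in time $n^{o(\log n)}|X|^{O(1)}$. The lower bounds are therefore consistent with the good performance of simple methods reported in [4].

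One question remains for small $k$. The exact algorithm runs in time $n^{O(m(d-m)\log k)}|X|^{O(1)}$, and our reduction matches this only when $k=n^{\Omega(1)}$. We do not know whether the planar problem can be solved in time $f(k)\,|X|^{O(1)}$.
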